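# Collective Inference Boosts Any Accurate Node Classifier to a Joint Model Under Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective classification seeks the joint distribution of the hidden labels of a partially labeled graph. Graph neural networks (GNNs), however, are trained to predict single labels from inputs in which few labels are visible. We prove that for binary homophilous labels this is enough. We give a black-box procedure that turns any node classifier that is nearly Bayes-optimal at label rates $p/2$ and $p$ into a sampler whose output is within $\varepsilon n$ labels of an exact sample from the joint posterior. The accuracy required of the classifier depends only on $\varepsilon$ and $p$. The theorem holds for every strictly positive log-supermodular label distribution, with no assumption on degrees, interaction strength, latent variables or mixing. It follows that the joint posterior can be learned from one partially labeled graph whenever an accurate node classifier has a description of length $o(n)$. The theorem is false without homophily.

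## 1 Introduction

A GNN trained with masked labels estimates the probability of each label given the graph, the attributes and the visible labels. Relational learning asks for more, because decisions about groups of nodes depend on how the hidden labels vary together.

Hang, Neville and Ribeiro [12] set the goal of learning this joint distribution from a partially labeled graph. They propose an add-on for arbitrary GNNs that combines random masks, sampled labels and averaging, and they show that it separates more nodes than the Weisfeiler–Lehman test. This does not say whether the labels produced have the right joint law. The statistical guarantees for a single network that we know of assume weak dependence, or a fully observed Ising model with bounded interactions [4, 5, 15, 22].

The obstacle is that training only reveals how a label depends on a sparse random sample of the others. The joint law also involves dense sets of labels, which never occur in training. We show that homophily alone removes this obstacle.

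**Contributions.** We give an add-on inference procedure that converts any sufficiently accurate node classifier into an accurate joint sampler. It also gives a nearly Bayes-optimal classifier at every higher label rate (Theorem 1). The proof shows that a typical homophilous posterior is close to one in which each label is a function of boundedly many independent random variables (Corollary 1). We deduce a learning guarantee for a single partially labeled graph with no mixing assumption (Theorem 2). Finally, we show that homophily cannot be dropped (Proposition 1), and that the required accuracy must be exponentially small in a power of $1/\varepsilon$ (Proposition 2). Our sufficient accuracy is triply exponential, so the optimal rate remains open.

## 2 Problem formulation

Fix an attributed graph with node set $V$, where $|V|=n$. Its labels $Y\in\{0,1\}^V$ have an unknown law $\mu$, which may depend on the edges and attributes in any way. We call $\mu$ **homophilous** if it is strictly positive and log-supermodular:
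$$\mu(x\vee y)\,\mu(x\wedge y)\ge\mu(x)\,\mu(y)\qquad\text{for all }x,y\in\{0,1\}^V .$$
This class contains ferromagnetic Ising models with arbitrary node biases, models that reward agreement within groups of any size, and all their marginals. In particular, $\mu$ need not be Markov with respect to the graph.

Give the nodes independent uniform times $\theta_v\in[0,1]$, independent of $Y$. At **label rate** $r$ we observe $O_r=(S_r,Y_{S_r})$, where $S_r=\{v:\theta_v\le r\}$. Let $\mu_r$ be the law of $Y$ given $O_r$.

A **node classifier** $h$ maps each partial labeling $o$ to numbers $h_v(o)\in[0,1]$, and returns the given label at labeled nodes. Any GNN with label inputs defines one. The Bayes classifier is $m_v(o)=\mu(Y_v=1\mid o)$. The excess risk of $h$ is
$$\mathcal E_r(h)=\frac1n\sum_v\mathbb E\big(h_v(O_r)-m_v(O_r)\big)^2 .$$
By Pinsker's inequality, this is at most half the excess cross-entropy per node.

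We compare joint laws in the transport distance $W(\nu,\nu')$, the least expected Hamming distance over all couplings. It bounds the error in the mean of every statistic that changes by at most one when one label changes.

**Hypothesis 1.** *For homophilous labels, a classifier with small excess risk on sparsely labeled inputs determines the joint posterior up to a small transport error per node, uniformly over all graphs.*

The usual inference procedures do not establish this. Independent sampling from the marginals fails on a perfect matching with strongly coupled endpoints.

Feeding sampled labels back into $h$ can fail even when $h$ is accurate at every label rate. Let the labels be fair coins and let $p<1/2$. Let $h$ predict $1/2+\xi$, unless more than a $1/2+\xi/2$ fraction of its input labels are ones, in which case it predicts $1$. Its excess risk is at most $\xi^2+o(1)$ at each fixed rate $r>0$. Yet sequential sampling from $O_p$ outputs only ones after $(p+o(1))n$ steps, with high probability.

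## 3 Proposed framework: boosting a node classifier with shared noise

The procedure never adds more than a bounded number of labels to the input of $h$. Each node builds a small joint model of its surroundings, and shared random numbers make these models agree.

Fix an order $<$ on $V$. Given $O_p$, assign independent uniform times in $[0,p]$ to the labeled nodes. This simulates $O_r$ for every $r\le p$. All parameters below depend only on $\varepsilon$ and $p$, and are set in Appendix B.

**Step 1. Finding neighborhoods by averaging over masks.** This step has parameters $(\rho,\gamma,K)$, with $0<\rho\le p/4$. Put $r=p/2$ and $r'=r+\rho$. Let $\bar h(o)$ be the average of $h$ over masks that keep each label of $o$ independently with probability $r/r'$. For distinct $v,w\notin S_{r'}$, define
$$s_{vw}=\min_{b\in\{0,1\}}\big|\bar h_v(O_{r'}\cup\{w\mapsto b\})-\bar h_v(O_{r'})\big| .$$
Estimate these scores to within $\gamma/8$ by sampling masks. Join $v$ and $w$ by an undirected edge if the estimate of $s_{vw}$ or $s_{wv}$ is at least $3\gamma/8$. Delete all edges at nodes of degree at least $K$, and return the closed neighborhoods.

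Run this step twice. A coarse run gives sets $D_v$ of size at most $K_1$. A fine run gives sets $N_v$ of size at most $K_2$. Put $B_v=\bigcup_{w\in D_v}N_w$.

**Step 2. Local joint models.** Starting from $O_p$, sample the unobserved labels of $B_v$ in order from $h$, adding each to the input. Let $\hat\nu_v$ be the resulting law on $\{0,1\}^{B_v}$, computed by enumeration. Flipping each bit independently with probability $a$ turns it into a law $\hat\pi_v$. For $w\in D_v$, let
$$\hat q_{vw}(z)=\hat\pi_v\big(z_w=1\mid z_u:\ u\in N_w,\ u<w\big).$$

**Step 3. Decoding shared noise.** Draw one uniform $U_w\in[0,1]$ per node. Let $\phi(\cdot\mid1,q)$ be the uniform density on $(1-q,1]$, and let $\phi(\cdot\mid0,q)$ be the uniform density on $[0,1-q]$. Output
$$\hat Y_v\in\arg\max_{b\in\{0,1\}}\ \sum_{z:\,z_v=b}\hat\pi_v(z)\prod_{w\in D_v}\phi\big(U_w\mid z_w,\hat q_{vw}(z)\big).$$
In words, $v$ guesses the label that an exact sequential sampler for the whole graph would assign to it when driven by $U$.

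**Inference at higher label rates.** Given $O_{p'}$ with $p'\ge p$, simulate $O_p$ by masking and run Steps 1 and 2. With $T=S_{p'}\setminus S_p$, predict
$$h^+_v=\hat\nu_v(Y_v=1\mid Y_{T\cap N_v}).$$
Conditional probabilities given null events are chosen arbitrarily.

## 4 Analysis of the boost

*Does node-level accuracy determine the joint distribution?* It does for homophilous labels, and it does not in general. The proofs are in the supplementary material.

### 4.1 Accuracy of the boosted model

**Theorem 1 (Node accuracy implies joint accuracy).** *There is an absolute constant $c$ with the following property. Let $\varepsilon,p\in(0,1)$ and*
$$\delta(\varepsilon,p)=1\big/\exp\exp\exp\big((2/(p\varepsilon))^c\big).$$
*Let $\mu$ be any homophilous law on any number $n$ of nodes. Let $h$ be any node classifier with $\mathcal E_{p/2}(h),\ \mathcal E_p(h)\le\delta(\varepsilon,p)$. Then:*

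*(a) The law $\hat\mu$ of $\hat Y$ given $O_p$ satisfies $\mathbb E\,W(\hat\mu,\mu_p)\le\varepsilon n$.*

*(b) For every $p'\in[p,1]$, we have $\mathcal E_{p'}(h^+)\le\varepsilon$.*

*The procedure uses $O_{\varepsilon,p}(n\log n)$ evaluations of $h$ and $O_{\varepsilon,p}(n^2\log n)$ further arithmetic operations.*

This confirms Hypothesis 1. The classifier need not be monotone, stable, or consistent with any joint distribution. Its errors may be placed adversarially.

The proof has three parts.

1. A random sample of labels bounds the sum of all posterior covariances by $O(n/p)$. Under homophily these covariances are nonnegative, so a typical node has few large ones.
2. The covariances control the influences of the random numbers in the exact sequential sampler. Hypercontractivity then shows that a label is nearly determined by a few of those numbers. It also shows that each sampling threshold is nearly determined by a few labels. Step 3 uses the second fact to compute the function promised by the first.
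3. Averaging over masks limits the number of false dependencies that an inaccurate classifier can display. Step 1 can therefore find the true ones.

Taking $h=m$ gives a statement about the distributions themselves.

**Corollary 1 (Structure of homophilous posteriors).** *For every homophilous $\mu$, the posterior $\mu_p$ is within expected transport distance $\varepsilon n$ of the law of $(g_v(U_{D_v}))_{v\in V}$. Here the $U_w$ are independent uniform variables, and the functions $g_v$ and sets $D_v$ depend on $O_p$. Each $D_v$ has at most $K_1=\exp((2/(p\varepsilon))^{O(1)})$ elements, and each node lies in at most $K_1$ of these sets.*

### 4.2 Learning from one partially labeled graph

**Theorem 2 (One graph suffices).** *Let $\varepsilon\in(0,1)$ and $0<p\le1/2$, and let $\mathcal H$ be a finite class of node classifiers. There is a sampler, using only $\mathcal H$ and one observation $O_p$, with $\mathbb E\,W(\hat\mu,\mu_p)\le\varepsilon n$ for every homophilous $\mu$ such that*
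$$\min_{h\in\mathcal H}\frac1p\int_0^p\mathcal E_r(h)\,dr+\frac{\log|\mathcal H|}{pn}\ \le\ \frac{\varepsilon^3}{72}\,\delta(\varepsilon/3,p/2).$$

For example, fix $p$ and consider a sequence of graphs. Suppose that GNNs whose weights take $o(n)$ bits can drive the masked-label excess risk above to zero. Then the joint posterior is learned with error $o(n)$, however strongly the labels depend on each other.

### 4.3 Limits of the boost

In both propositions, a sampler may use $O_p$ and a complete description of $h$.

**Proposition 1.** *Let $0<p\le1/2$ and $\delta>0$. There are arbitrarily large $n$, a classifier $h$, and a family of laws with pairwise independent labels, with the following properties. Under each law, $\mathcal E_r(h)\le\delta$ for all $r\le p$. Every sampler has $\mathbb E\,W(\hat\mu,\mu_p)\ge n/50$ under one of the laws.*

So nonnegative pairwise correlations cannot replace homophily.

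**Proposition 2.** *Let $0<p\le1/2$ and $k\ge2$, and let $k$ divide $n$. There are a classifier $h$ and a family of homophilous laws with the following properties. Under each law, $\mathcal E_r(h)\le p^{k-1}$ for all $r\le p$. Every sampler has $\mathbb E\,W(\hat\mu,\mu_p)\ge n/(16k^2)$ under one of the laws.*

So any version of Theorem 1(a) needs $\delta\le p^{\Omega(1/\sqrt\varepsilon)}$ as $\varepsilon\to0$.

## 5 Related work

**On collective classification with neural networks.** The question, and the idea of an add-on built from masks, sampled labels and averaging, come from Hang et al. [12]. Masked label prediction is also used in [21]. The models of [18, 19] couple GNNs to Markov networks, and dependency networks [13] run Gibbs sampling on learned conditionals. To our knowledge, none of these methods has a guarantee like Theorem 1.

**On learning from one network or from missing labels.** Xiang and Neville [22] and London et al. [15] obtain single-network guarantees under weak dependence. Chatterjee [4] and Dagan et al. [5] allow low temperatures, for fully observed Ising models with bounded interaction norm. The algorithms of [3, 10] handle latent or missing variables, using many independent samples and bounds on degrees or interaction strengths. Selecting neighbors by their influence, as in Step 1, goes back at least to this literature. Liu et al. [14] study when masked prediction identifies the parameters of hidden Markov models. Theorem 1 assumes no parametric model and is uniform in the dimension.

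**On the structure of dependent distributions.** The pinning lemma [16] says that after a few coordinates are revealed, most small tuples are nearly independent. It does not control $W$. Austin [1] decomposes general laws into concentrated components. For homophilous laws, Corollary 1 gives components with generators of bounded locality.

Several tools are borrowed. Sequential encoding by uniform variables is due to Rosenblatt [20]. Graham and Grimmett [11] used it to transfer influence inequalities to monotonic measures. Lemma 3 is Friedgut's junta argument [9] combined with the binary expansion of Bourgain et al. [2]. The new steps are to localize both the sampler and its inverse, and to recover both from a classifier that is accurate only on average.

## 6 Conclusion

For binary homophilous labels, predicting one masked label from a sparse sample is enough to recover the joint posterior. A black-box procedure does so on every graph, and one partially labeled graph can supply the training data. The main open problems are the true order of $\delta(\varepsilon,p)$ and the case of more than two classes.

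## 7 Potential biases

The guarantees assume that labeled nodes are chosen independently at random, which can fail for crawled or self-reported labels. They bound an average over nodes, so errors may concentrate on a small group. The constants are far too large to guide practice, and we report no experiments.

# Supplementary material

## A Preliminaries

We use the following standard facts about a homophilous vector $X$, ignoring constant coordinates [7, 8].

- Its marginals are homophilous, and so are its conditional laws given some coordinates.
- Increasing functions of $X$ have nonnegative covariance.
- If $f$ is increasing, then $\mathbb E[f\mid X_T]$ is increasing in $X_T$.

Appending a copy of a coordinate, flipped with probability $a\in(0,1/2)$, also preserves homophily, because it multiplies the law by a log-supermodular factor. By the law of total covariance, increasing functions $f,g$ satisfy
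$$0\le\mathbb E\operatorname{Cov}(f,g\mid X_T)\le\operatorname{Cov}(f,g).\tag{1}$$

Let $\mathcal F_r$ be generated by the times and labels of $S_r$ and by the independent masks used in Step 1. Write $C_r(v,w)=\operatorname{Cov}(Y_v,Y_w\mid\mathcal F_r)\ge0$. Put $M_B=\sum_{v\in B}Y_v$ and $M=M_V$.

**Lemma 1.** *Let $s<r$ and let $B\subseteq V$ be $\mathcal F_s$-measurable. Then*
$$\mathbb E\operatorname{Var}(M_B\mid\mathcal F_r)\le\frac{\mathbb E|B|}{4(r-s)}.\tag{2}$$
*For every nonnegative function $g$ of partial labelings,*
$$\mathbb E[g(O_r\cup Y_B)\mid\mathcal F_s]\le(r-s)^{-|B|}\,\mathbb E[g(O_r)\mid\mathcal F_s].\tag{3}$$

*Proof.* Condition on $\mathcal F_s$ and $Y$. Each node outside $S_s$ enters $S_r$ independently, with probability $t=(r-s)/(1-s)\ge r-s$.

Estimate $\sum_{v\in B\setminus S_s}(Y_v-\frac12)$ by $t^{-1}$ times the sum of its observed terms. This estimate is unbiased and has variance at most $|B|/(4t)$. The posterior mean has no larger mean squared error, which gives (2).

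The set $S_r\cup B$ has the law of $S_r$ conditioned to contain $B$. That event has probability at least $t^{|B|}$, which gives (3). ∎

In particular, $\mathbb E\sum_{v,w}C_r(v,w)\le n/(4r)$.

**Lemma 2.** *Let $Y\sim\nu$ be homophilous, and reveal the labels of a fixed set $T$ in order. For $w\in T$, let $q_w$ be the probability that $Y_w=1$ given the past, and put*
$$\kappa_w=\mathbb E[M\mid\text{past},Y_w=1]-\mathbb E[M\mid\text{past},Y_w=0].$$
*Then*
$$\sum_{w\in T}\mathbb E\big[\sqrt{q_w(1-q_w)}\,\kappa_w\big]\le\sqrt{|T|\operatorname{Var}M},\tag{4}$$
$$\mathbb E\,W\big(\nu,\nu(\cdot\mid Y_T)\big)\le2\Big(\operatorname{Var}M\sum_{w\in T}\operatorname{Var}Y_w\Big)^{1/2}.\tag{5}$$

*Proof.* Orthogonality of martingale increments gives $\sum_w\mathbb E[q_w(1-q_w)\kappa_w^2]\le\operatorname{Var}M$. Cauchy–Schwarz now gives (4).

The laws before and after revealing $Y_w$ are stochastically ordered. By monotone coupling, their distance equals the change in the mean of $M$. Its conditional expectation is $2q_w(1-q_w)\kappa_w$. Sum over $w$, apply Cauchy–Schwarz, and use $\mathbb E\,q_w(1-q_w)\le\operatorname{Var}Y_w$. ∎

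Combining (2) and (5), for $0<r\le r'$ we obtain
$$\sum_v\mathbb E|m_v(O_r)-m_v(O_{r'})|\le\mathbb E\,W(\mu_r,\mu_{r'})\le\frac n2\sqrt{\frac{r'-r}r}.\tag{6}$$

**Lemma 3.** *Let $F\in[0,1]$ be a function of finitely many independent uniform variables $U_i$. Suppose that, with the other variables fixed, $F$ is constant in $U_i$ apart from a jump of size $J_i\ge0$ at $1-q_i$. Put $I_i=\mathbb E[\sqrt{q_i(1-q_i)}\,J_i]$. Then for every index set $A$ and integer $k\ge1$,*
$$\mathbb E\operatorname{Var}(F\mid U_A)\le\frac4k\sum_iI_i+4\cdot3^k\sum_{i\notin A}I_i^{3/2}.$$

*Proof.* Expand each $U_i$ in binary. For $j\ge1$, let $\partial_{ij}F$ be half the difference between $F$ and its value after flipping the $j$th bit of $U_i$. The flip preserves measure and moves $U_i$ by $2^{-j}$. It therefore crosses the jump with probability at most
$$2\min(2^{-j},q_i,1-q_i)\le2\cdot2^{-j/2}\sqrt{2q_i(1-q_i)}.$$
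Hence $\|\partial_{ij}F\|_1\le2^{(1-j)/2}I_i\le I_i$, and $\sum_j\|\partial_{ij}F\|_1\le4I_i$.

The left side of the claim is the Fourier weight of $F$ on sets of bits that involve some $i\notin A$. The total weight above degree $k$ is at most
$$\frac1k\sum_{i,j}\|\partial_{ij}F\|_2^2\le\frac4k\sum_iI_i .$$

For the lower degrees, use the hypercontractive inequality $\|g^{\le k}\|_2^2\le3^k\|g\|_{4/3}^2$ [17, Ch. 9]. It extends to countably many bits by martingale convergence. Since $|\partial_{ij}F|\le1$, the remaining weight is at most
$$3^k\sum_{i\notin A}\sum_j\|\partial_{ij}F\|_1^{3/2}\le4\cdot3^k\sum_{i\notin A}I_i^{3/2}.\qquad∎$$

## B Proof of Theorem 1 and Corollary 1

Set $a=p\varepsilon^2/16$. Let $Z$ be $Y$ with each bit flipped independently with probability $a$. Put
$$q_w=\Pr(Z_w=1\mid\mathcal F_p,Z_{<w})\in[a,1-a].$$
We realize $Z$ by the **exact sampler** $Z_w=\mathbf 1[U_w>1-q_w]$, where the $U_w$ are independent uniform variables, independent of $\mathcal F_p$.

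For an accuracy $\eta\in(0,1)$, define
$$k=\lceil16/(ap\eta)\rceil,\qquad\tau=(k3^k)^{-4},\qquad A_v=\{v\}\cup\{w:C_{p/4}(v,w)\ge\tau\}.$$
The sets $A_v$ are used only in the analysis. Call a family of $\mathcal F_p$-measurable sets $N_v\ni v$ **$\eta$-good** if
$$\mathbb E\sum_v\sum_{w\in A_v\setminus N_v}C_p(v,w)\le\eta n.\tag{7}$$

### B.1 The exact sampler and its thresholds are local

**Lemma 4.** *Let $(N_v)$ be $\eta$-good. Then*
$$\sum_v\mathbb E\operatorname{Var}(Z_v\mid\mathcal F_p,U_{N_v})\le2\eta n.\tag{8}$$
*For any sets $T_v$ determined by the times $\theta$,*
$$\sum_v\mathbb E\Big(\mathbb E[Y_v\mid\mathcal F_p,\theta,Z_{T_v}]-\mathbb E[Y_v\mid\mathcal F_p,\theta,Z_{T_v\cap N_v}]\Big)^2\le2\eta n.\tag{9}$$

*Proof.* Condition on $\mathcal F_{p/4}$ and on all times. Then $Y$ has law $\mu_{p/4}$, and the sets $A_v$, $T_v$ and $R=S_p\setminus S_{p/4}$ are fixed.

First generate $Y_R$ in order, by thresholding independent uniform variables $U'$ at the successive conditional probabilities. Then generate coordinates of $Z$ in the same way from variables $U$, as follows.

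- For (8), generate all of $Z$ in the order $<$, and let $F_v=Z_v$.
- For (9), generate $Z_{T_v\cap A_v}$ and then $Z_{T_v\setminus A_v}$. Let $F_v=\mathbb E[Y_v\mid Y_R,Z_{T_v}]$.

The vector $(Y,Z)$ is homophilous. So $F_v$ is increasing in the generated variables, and these are increasing in the uniform variables. Thus $F_v$ satisfies the hypothesis of Lemma 3.

*Individual influences.* Consider a generated variable $X\in\{Y_w,Z_w\}$ with $w\ne v$. Let $q$, $J$ and $I$ be its conditional probability, jump and influence. Given the past, the mean of $J$ is
$$\mathbb E[F_v\mid\text{past},X=1]-\mathbb E[F_v\mid\text{past},X=0].$$
By (1),
$$\mathbb E[q(1-q)J]=\mathbb E\operatorname{Cov}(F_v,X\mid\text{past})\le\operatorname{Cov}(F_v,X)\le C_{p/4}(v,w).\tag{10}$$
The last step holds because $\operatorname{Cov}(F_v,X)$ equals $C_{p/4}(v,w)$ times $1$, $1-2a$ or $(1-2a)^2$. Since $J\le1$, Cauchy–Schwarz gives $I\le\sqrt{C_{p/4}(v,w)}$. This is less than $\sqrt\tau$ when $w\notin A_v$.

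*Total influence.* If $X=Z_w$, then $q\in[a,1-a]$. So (10) gives $I\le C_{p/4}(v,w)/a$ for $w\ne v$, while $I\le1/2$ for $w=v$. By (2), the expected sum of these influences over all $v$ and $w$ is at most $n/(ap)+n/2$.

If $X=Y_w$, the conditional means of the jumps, summed over $v$, are at most the quantity $\kappa_w$ of Lemma 2. By (4) and (2), these influences have expected sum at most
$$\sqrt{\mathbb E|R|\cdot\mathbb E\operatorname{Var}(M\mid\mathcal F_{p/4})}\le n .$$

The expected total is therefore at most $2n/(ap)$. Since $3^k\tau^{1/4}=1/k$, Lemma 3 gives
$$\sum_v\mathbb E\operatorname{Var}(F_v\mid U',U_{A_v})\le\frac8k\cdot\frac{2n}{ap}\le\eta n.\tag{11}$$
Here $F_v$ depends on $U'$ only through $Y_R$, so conditioning on $U'$ amounts to conditioning on $\mathcal F_p$.

*Passing from $A_v$ to $N_v$.* Now condition on $\mathcal F_p$ as well. Inequality (10) holds under this conditioning with $C_p$ in place of $C_{p/4}$, for any order of generation.

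For (8), the orthogonal decomposition on a product space shows that dropping $U_w$ from the conditioning adds at most
$$\mathbb E\operatorname{Var}_{U_w}(Z_v)=\mathbb E[q(1-q)J^2]\le C_p(v,w).$$
Drop every $w\in A_v\setminus N_v$ and use (7). Conditioning on the rest of $U_{N_v}$ only reduces the expected variance.

For (9), the order of generation gives
$$\mathbb E[F_v\mid U',U_{A_v}]=\mathbb E[Y_v\mid Y_R,Z_{T_v\cap A_v}].$$
Starting from $Z_{T_v\cap A_v\cap N_v}$, reveal the rest of $Z_{T_v\cap A_v}$ one coordinate at a time. Revealing $Z_w$ changes the conditional mean of $Y_v$ by a martingale increment. By (10), its second moment is at most $C_p(v,w)$. So (7) and (11) prove (9) with $T_v\cap A_v\cap N_v$ in place of $T_v\cap N_v$. Enlarging this set to $T_v\cap N_v$ only reduces the error. ∎

### B.2 Step 1 finds good neighborhoods

For accuracy $\eta$, run Step 1 with the parameters
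$$\beta=\Big(\frac{p\eta}4\Big)^2,\quad L=\frac1{p\tau\beta},\quad\gamma=\frac{\eta p\tau}4,\quad\xi=\frac{\eta p\gamma^2}{10L},\quad\rho=\frac{p\xi^2}2,\quad K=\Big\lceil\frac8{\rho\gamma^2\beta}\Big\rceil .$$

By Hoeffding's inequality, $O(\gamma^{-2}\log(n/\varepsilon))$ masks per input make all score estimates accurate to $\gamma/8$, except with probability $\varepsilon/16$. In the analysis we substitute the exact scores on this exceptional event. Over both runs, this changes the output with probability at most $\varepsilon/8$, which we add at the end.

**Lemma 5.** *If $\mathcal E_{p/2}(h)\le\xi^2/4$, then Step 1 returns an $\eta$-good, $\mathcal F_{3p/4}$-measurable family. Each set has at most $K$ elements, and each node lies in at most $K$ sets.*

*Proof.* Only (7) needs proof. Let $B$ be any $\mathcal F_{3p/4}$-measurable set with $\mathbb E|B|\le\beta n$. By (2) and Cauchy–Schwarz, the ordered pairs that meet $B$ have expected total $C_p$-weight at most
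$$2\,\mathbb E\operatorname{Cov}(M,M_B\mid\mathcal F_p)\le2\sqrt{\frac n{4p}\cdot\frac{\beta n}p}=\frac{\eta n}4.\tag{12}$$
Also, (2) gives $\mathbb E\sum_v|A_v\setminus\{v\}|\le n/(p\tau)$.

Every pair counted in (7) falls into one of four cases. We show that each case contributes at most $\eta n/4$.

*Case 1: $|A_v\setminus\{v\}|>L$.* The expected number of such $v$ is at most $\beta n$, so (12) applies.

*Case 2: $C_{r'}(v,w)<\gamma$.* By (1), $\mathbb E[C_p(v,w)\mid\mathcal F_{r'}]\le C_{r'}(v,w)$. These pairs contribute at most $\gamma n/(p\tau)=\eta n/4$.

*Case 3: neither of the above holds, and $v,w$ were not joined.* Let $e_v(o)=|\bar h_v(o)-m_v(o)|$. Since $\bar h_v(O_{r'})=\mathbb E[h_v(O_r)\mid O_{r'}]$, inequality (6) gives
$$\frac1n\sum_v\mathbb E\,e_v(O_{r'})\le\sqrt{\mathcal E_r(h)}+\frac12\sqrt{\rho/r}\le\xi .$$

Because $C_{r'}(v,w)\ge\gamma$, both nodes are unlabeled in $O_{r'}$. Moreover, each value of $Y_w$ has posterior probability at least $\gamma$, and revealing it moves $m_v$ by at least $\gamma$. Because the nodes were not joined, $s_{vw}<\gamma/2$. So for some $b$,
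$$\frac\gamma2<e_v(O_{r'})+e_v(O_{r'}\cup\{w\mapsto b\})\le e_v(O_{r'})+\frac1\gamma\,\mathbb E[e_v(O_{r'}\cup Y_w)\mid\mathcal F_{r'}].$$
By Markov's inequality and (3), the probability of this event given $\mathcal F_{p/4}$ is at most
$$\frac2\gamma\Big(1+\frac4{p\gamma}\Big)\mathbb E[e_v(O_{r'})\mid\mathcal F_{p/4}]\le\frac{10}{p\gamma^2}\,\mathbb E[e_v(O_{r'})\mid\mathcal F_{p/4}].$$
The set $A_v$ is $\mathcal F_{p/4}$-measurable and offers at most $L$ choices of $w$. The expected number of pairs in this case is thus at most $10L\xi n/(p\gamma^2)=\eta n$. Each has weight at most $1/4$.

*Case 4: $v,w$ were joined and the edge was deleted.* Fix $Y$ and $v$. Regard $f=h_v(O_r)$ as a function of $S_r$, and $g=\bar h_v(O_{r'})$ as a function of $S_{r'}$. In the corresponding biased Fourier bases,
$$\hat g(T)=\lambda^{|T|}\hat f(T),\qquad\lambda^2=\frac{r(1-r')}{r'(1-r)} .$$
Use $jx^j\le x/(1-x)$ for $0\le x<1$, and $\operatorname{Var}f\le1/4$. Then
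$$\sum_w\mathbb E\big(g(S_{r'}\cup w)-g(S_{r'}\setminus w)\big)^2=\frac{\sum_T|T|\lambda^{2|T|}\hat f(T)^2}{r'(1-r')}\le\frac r{4r'\rho}\le\frac1{4\rho}.$$

The score $s_{vw}$ is at most the difference obtained from the true label $b=Y_w$. Hence $\mathbb E\sum_ws_{vw}^2\le1/(4\rho)$. An edge requires a score of at least $\gamma/4$, so the expected sum of degrees is at most $8n/(\rho\gamma^2)$. The expected number of nodes of degree at least $K$ is then at most $\beta n$, and (12) applies. ∎

### B.3 Completing the proof

Obtain $(D_v)$ and $K_1$ from Lemma 5 with $\eta_1=\varepsilon/16$. Obtain $(N_v)$ and $K_2$ with $\eta_2=\varepsilon^2/(512K_1^2)$. Put $K_*=K_1K_2$. Each $B_v$ has at most $K_*$ elements, and each node lies in at most $K_*$ of these sets.

We need $\delta$ to satisfy Lemma 5 in both runs, and also
$$K_*(4/p)^{K_*}\sqrt\delta\le\varepsilon/(40K_1).$$
In each run, $K$ and $1/\xi$ are $\exp(O(1/(ap\eta)))$. So $K_1$ is singly exponential and $K_2$ is doubly exponential in a power of $2/(p\varepsilon)$. The stated $\delta(\varepsilon,p)$ therefore suffices.

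**Accuracy of the local models.** Let $\Delta_v$ be the total variation distance between $\hat\nu_v$ and the law of $Y_{B_v}$ under $\mu_p$. Coupling one coordinate at a time gives
$$\Delta_v\le\sum_{u\in B_v}\mathbb E\Big[\,|h_u-m_u|\big(O_p\cup Y_{\{w\in B_v:\,w<u\}}\big)\ \Big|\ \mathcal F_p\Big].$$
Since $B_v$ is $\mathcal F_{3p/4}$-measurable, (3) and the overlap bound give
$$\bar\Delta:=\frac1n\sum_v\mathbb E\Delta_v\le K_*(4/p)^{K_*}\sqrt{\mathcal E_p(h)}\le\frac\varepsilon{40K_1}.\tag{13}$$

We also use an elementary bound. Suppose two laws $\pi,\hat\pi$ of a pair $(x,b)$, with $b\in\{0,1\}$, give $b=1$ the conditional probabilities $q(x)$ and $\hat q(x)$. Then
$$\mathbb E_\pi|q-\hat q|=\sum_x\big|(1-\hat q(x))(\pi-\hat\pi)(x,1)-\hat q(x)(\pi-\hat\pi)(x,0)\big|\le2\,\mathrm{TV}(\pi,\hat\pi).\tag{14}$$

**Part (a).** Use the same $U$ in Step 3 and in the exact sampler, and condition on $\mathcal F_p$. Given $Z$, the variables $U_w$ are independent, with densities $\phi(\cdot\mid Z_w,q_w)$.

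Let $P_v$ be the law of $(Z_v,U_{D_v})$. Let $\hat P_v$ be the law of the same pair when $Z_{B_v}\sim\hat\pi_v$ and the $U_w$ have conditional densities $\phi(\cdot\mid Z_w,\hat q_{vw})$.

Both $q_w$ and $\hat q_{vw}$ depend only on $Z_{<w}$. Averaged over $Z_w\sim\mathrm{Bernoulli}(q_w)$, the total variation distance between the two densities of $U_w$ is at most $2|q_w-\hat q_{vw}|$. Put
$$\bar q_w=\Pr(Z_w=1\mid\mathcal F_p,\ Z_u:\ u\in N_w,\ u<w).$$
Change the densities first and then the law of $Z_{B_v}$. With (14), this gives
$$\mathrm{TV}(P_v,\hat P_v)\le\Delta_v+2\sum_{w\in D_v}\big(\mathbb E[\,|q_w-\bar q_w|\mid\mathcal F_p]+2\Delta_v\big).$$

Apply (9) with $T_w=\{u:u<w\}$. The difference $q_w-\bar q_w$ is $1-2a$ times the difference in (9). Hence $\sum_w\mathbb E|q_w-\bar q_w|\le n\sqrt{2\eta_2}$. Each $w$ lies in at most $K_1$ sets $D_v$, so
$$\frac1n\sum_v\mathbb E\,\mathrm{TV}(P_v,\hat P_v)\le5K_1\bar\Delta+2K_1\sqrt{2\eta_2}\le\varepsilon/4 .$$

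Step 3 is the Bayes rule for predicting $Z_v$ from $U_{D_v}$ under $\hat P_v$. Its error under $P_v$ exceeds the optimal error by at most $2\,\mathrm{TV}(P_v,\hat P_v)$. The optimal error is at most twice the expected conditional variance of $Z_v$. By (8) for the family $(D_v)$,
$$\frac1n\sum_v\Pr(\hat Y_v\ne Z_v)\le4\eta_1+\varepsilon/2=3\varepsilon/4 .$$
Finally, $\Pr(Z_v\ne Y_v)=a\le\varepsilon/16$, and the score estimates cost at most $\varepsilon/8$. We have coupled $\hat Y$ and $Y$, given $O_p$, with expected Hamming distance less than $\varepsilon n$.

**Part (b).** Condition throughout on $\mathcal F_p$ and the times, and put
$$G_1=\mathbb E[Y_v\mid Y_T],\quad G_2=\mathbb E[Y_v\mid Y_{T\cap N_v}],\quad G_3=\mathbb E[Y_v\mid Z_T],\quad G_4=\mathbb E[Y_v\mid Z_{T\cap N_v}].$$
Thus $G_1=m_v(O_{p'})$. Adding noise loses information, so $\|G_4\|_2\le\|G_2\|_2$. By orthogonality,
$$\|G_1-G_2\|_2^2\le\|G_1\|_2^2-\|G_4\|_2^2=\|G_1-G_3\|_2^2+\|G_3-G_4\|_2^2 .$$

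By (9), the last term has expected average over $v$ at most $2\eta_2$. For the term before it, apply (5) to the homophilous law of $Y$ given $Z_T$. Under this law the expected variance of $M$ is at most $n/(4p)$, and that of each $Y_w$ with $w\in T$ is at most $a$. So $|G_1-G_3|$ has expected average at most $\sqrt{a/p}=\varepsilon/4$, and so does its square.

By (14), $\mathbb E(h_v^+-G_2)^2\le2\,\mathbb E\Delta_v$. Therefore
$$\mathcal E_{p'}(h^+)\le2(\varepsilon/4+2\eta_2)+4\bar\Delta+\varepsilon/8<\varepsilon .$$

**Cost.** Each run of Step 1 estimates $\bar h$ on at most $2n+1$ inputs. Step 2 evaluates $h$ at most $n2^{K_*}$ times. Step 3 takes constant time per node. This proves Theorem 1. ∎

For Corollary 1, take $h=m$. For each value of $O_p$, fix times and masks for which the expected Hamming error above is at most its conditional mean. Step 3 then has the stated form. ∎

## C Proof of Theorem 2

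We build the training into a single fixed classifier, so that Theorem 1 applies to it. Write $\delta'$ for the right side of the hypothesis.

Given a partial labeling, process its labels in some order. Weight each $h\in\mathcal H$ by $e^{-\ell/2}$, where $\ell$ is its total squared loss in predicting each label from the earlier ones. Predict the unlabeled nodes by the weighted mean. Let $h^*$ be this prediction averaged over all orders.

Squared loss on $[0,1]$ is $\frac12$-exp-concave. So on every sequence, the total loss of the weighted mean exceeds that of any $h\in\mathcal H$ by at most $2\log|\mathcal H|$ [6, Ch. 3].

Apply this to the nodes of $S_p$ in order of their times. Given $\theta_v=s$, the labels preceding $v$ are distributed as $O_s$ conditioned on $v\notin S_s$, and their order is uniform. Hence the expected total loss of a classifier $h$ exceeds that of $m$ by
$$n\int_0^p\frac{\mathcal E_s(h)}{1-s}\,ds .$$
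Averaging over orders cannot increase the loss. Since $p\le1/2$, we obtain $\frac1p\int_0^p\mathcal E_s(h^*)\,ds\le2\delta'$.

Choose $r$ uniformly in $[(1-\varepsilon^2/4)p,\ p]$. Then
$$\mathbb E_r\big[\mathcal E_r(h^*)+\mathcal E_{r/2}(h^*)\big]\le24\delta'/\varepsilon^2 .$$
By Markov's inequality, except with probability $\varepsilon/3$, both risks are at most $\delta(\varepsilon/3,p/2)\le\delta(\varepsilon/3,r)$.

Run the procedure of Section 3 with $h^*$ on $O_r$, at accuracy $\varepsilon/3$. For every nonexceptional $r$, its output is within expected distance $\varepsilon n/3$ of $\mu_r$. By (6), $\mathbb E\,W(\mu_r,\mu_p)\le\varepsilon n/3$. The exceptional values of $r$ contribute at most $\varepsilon n/3$. The triangle inequality and convexity of $W$ finish the proof. ∎

## D Proof of Proposition 1

Let $4$ divide $n$, and let $H$ be a uniformly random $(n/4)\times n$ matrix over $\mathbb F_2$. Call a set $T$ of columns *spanning* if $H_T$ has rank $n/4$. A fixed $T$ fails to span with probability at most $2^{n/4-|T|}$. With probability $1-o(1)$, the complement of $S_p$ has at least $0.4n$ elements. So we can fix $H$ with two properties.

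- Every set of $n-2$ columns spans.
- With probability $1-o(1)$ over $S_p$, the set $V\setminus(S_p\cup\{v\})$ spans for every $v$.

Let $\mu^s$ be uniform on $\{y:Hy=s\}$. If $T$ spans, the labels outside $T$ are independent fair bits under every $\mu^s$. So the labels are pairwise independent. Moreover, the classifier that predicts $1/2$ at all unlabeled nodes has excess risk $o(1)$, uniformly in $s$ and in $r\le p$.

Choose $s$ uniformly. When $V\setminus S_p$ spans, $s$ is independent of $O_p$, and hence of the sampler's output $\hat Y$. A Hamming ball of radius $0.03n$ has at most $2^{0.2n}$ points. So $\hat Y$ lies within $0.03n$ of the support of $\mu^s$ with probability at most $2^{0.2n-n/4}+o(1)=o(1)$. For some $s$, the expected transport error is therefore at least $(0.03-o(1))n$. ∎

## E Proof of Proposition 2

On a block of $k$ nodes, write the labels as $x\in\{-1,1\}^k$. Define
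$$\mu^0(x)=2^{-k}d(x),\qquad d(x)=\frac1{c_k}\exp\Big(\frac{(\sum_ix_i)^2}{4k}\Big),\qquad\mu^\pm(x)=\mu^0(x)\pm\frac{2^{-k}}{6k}\prod_ix_i .$$
For a standard Gaussian $g$, the normalizing constant satisfies
$$c_k=\mathbb E\cosh^k(g/\sqrt{2k})\le\mathbb E\,e^{g^2/4}=\sqrt2 .$$
So $d\ge1/\sqrt2$. It follows that $\mu^\pm$ are strictly positive, and that $|\log(\mu^\pm/\mu^0)|\le2\sqrt2/(6k)$.

Every mixed second difference of $\log\mu^0$ equals $2/k$. The perturbation changes it by at most $8\sqrt2/(6k)<2/k$. Hence both $\mu^+$ and $\mu^-$ are homophilous.

Take $n/k$ independent blocks, each with law $\mu^+$ or $\mu^-$. Let $h$ be the Bayes classifier for independent blocks with law $\mu^0$. All three block laws have the same marginals on proper subsets. So $h_v$ differs from $m_v$ only if the other $k-1$ nodes of its block are labeled. This gives $\mathcal E_r(h)\le p^{k-1}$ for $r\le p$.

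Choose the signs independently and uniformly. If a block is not fully labeled, its sign is still uniform given $O_p$. Its two possible posteriors have expected total variation distance $\mathrm{TV}(\mu^+,\mu^-)=1/(6k)$. Since $W\ge\mathrm{TV}$, any sampler has expected transport error at least $1/(12k)$ on that block.

Transport distance is at least the sum of the distances on the blocks. For some choice of signs, the expected error is therefore at least
$$\frac nk\cdot\frac{1-p^k}{12k}\ge\frac n{16k^2}.\qquad∎$$
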